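\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumptions}{Assumptions}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Jp}{\mathsf{J}_{\rm p}}

\title{A Short Proof of the Large Data Limit\\ of Fractional Graph Laplacian Energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dunlop, Slep\v{c}ev, Stuart and Thorpe proved that the quadratic form of any positive power of a shifted graph Laplacian, built on a random sample, $\Gamma$-converges in $TL^2$ to its continuum counterpart, and that bounded sequences of bounded energy are precompact. A short, self-contained proof of this theorem is given. It uses no convergence of eigenvalues or eigenvectors, no optimal matching estimate and no limit theorem for nonlocal functionals. The graph Dirichlet energy is written exactly as an integral of difference quotients, in which one can pass to the limit directly. All exponents are then reached at once by polynomial approximation in the resolvent. The argument works for every bandwidth $\eps_n\to0$ with $n\eps_n^d/\log n\to\infty$, including in dimension two. Convergence of the probit classifier is recovered as a consequence.
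\end{abstract}

\section{Introduction}

\subsection{Context}

In graph-based semi-supervised learning, labels known at some data points are extended to the rest by minimizing a misfit plus a regularizer. The usual regularizer is the quadratic form of the graph Laplacian $L$. For large data sets in dimension $d\ge2$ it is too weak to retain isolated labels \cite{NSZ}, and this led to the use of powers of $L$ \cite{ZB}. The basic large data result for these regularizers is the theorem in section 2.3 of Dunlop, Slep\v{c}ev, Stuart and Thorpe \cite{DSST}. It identifies the $\Gamma$-limit of the form of $(s_nL+\tau^2I)^\alpha$, for every $\alpha>0$ and $\tau\ge0$, and provides the compactness needed for minimizers to converge.

The proof in \cite{DSST} is the last of five steps.
\begin{enumerate}
\item The $\infty$-transportation distance between the sampling measure and the empirical measure is estimated by multiscale matching \cite{GS15}.
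\item $\Gamma$-convergence and compactness are proved for a family of nonlocal continuum energies \cite{Ponce,GS16,GS18}.
\item After a reduction to indicator kernels, the graph energy is compared with the nonlocal energies. This settles $\alpha=1$ \cite[Theorem 1.4]{GS18}.
\item Convergence of eigenvalues, eigenvectors and eigenprojections is deduced from the Courant--Fischer formula \cite[Theorem 1.2]{GS18}.
\item The fractional form is expanded in eigenvectors, and the expansion is cut off at slowly growing indices chosen by diagonal arguments \cite[section 7.4]{DSST}. This step is written out there for simple eigenvalues.
\end{enumerate}
Later work on powers of graph Laplacians \cite{WT,WBT} is also based on eigenpairs, and the recent paper \cite{BS} follows steps 1--4 in a new geometric setting. We have not found a shorter proof in the literature.

Several ideas used below are taken from earlier work. Binning the sample at an intermediate scale is due to M\"uller and Penrose \cite{MP}. In the form of an auxiliary density (Lemma \ref{lem:cells}) it is due to Caroccia, Chambolle and Slep\v{c}ev \cite[Lemmas 3.1, 3.2]{CCS}, who pointed out that it removes the extra logarithm in dimension two; see also \cite{CG}. Lemma \ref{lem:TL} is a variant of \cite[Proposition 3.12]{GS16}. Smoothing a graph function with a normalized kernel appears in Burago, Ivanov and Kurylev \cite{BIK}. Moving a difference quotient onto a test function is used by Bourgain, Brezis and Mironescu \cite{BBM}, and treating one increment at a time by Gobbino \cite{Gob}. The passage from forms to resolvents, and from resolvents to bounded functions of the operators, is classical; see \cite{Mosco}, \cite[Theorem VIII.20]{RS} and, for varying Hilbert spaces, \cite{KS}. Related passages from energies to semigroups, in settings that cover $TL^2$, are made in \cite{LL,MvG}.

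\subsection{Our Contribution}

We combine these ideas into a proof of about three pages that replaces all five steps and quotes only textbook facts.

\begin{itemize}
\item In place of step 1 we use one Chernoff bound, following \cite{CCS}. See Lemma \ref{lem:cells}.
\item In place of steps 2 and 3 we use an exact formula for the graph energy. The upper bound follows by dominated convergence, the lower bound by Fatou's lemma, and compactness by Rellich's theorem. The kernel is never approximated, even if it is discontinuous or has unbounded support. See Lemma \ref{lem:E}.
\item We omit step 4, and replace step 5 by a few lines for each assertion. In particular, a recovery sequence is given by a formula, and multiple eigenvalues need no attention. See Lemma \ref{lem:g} and section \ref{ssec:main}.
\end{itemize}

We also give a short derivation of the probit limit theorem of \cite[section 4.1]{DSST}, in which a positive fraction of the data is labelled. The other results of \cite{DSST}, on finitely many labels and on posterior distributions, are not revisited.

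\subsection{Paper Structure}

Section \ref{sec:Q} defines the quadratic forms and states the main theorem. Section \ref{sec:P} states the application to probit, and section \ref{sec:C} concludes. The proofs are collected in the Appendix, section \ref{sec:A}; that of the main theorem occupies sections \ref{ssec:passage}--\ref{ssec:main}.

\section{The Quadratic Form and Its Limit}
\label{sec:Q}

\subsection{Graph Setting}

\begin{assumptions}[on $\eta$]\label{a:eta}
The profile $\eta:[0,\infty)\to[0,\infty)$ is non-increasing, is positive and continuous at $0$, and satisfies $\int_0^\infty\eta(r)r^{d+1}\dd r<\infty$.
\end{assumptions}

\begin{assumptions}[on $\Omega$]\label{a:omega}
The set $\Omega\subset\R^d$, $d\ge2$, is a bounded connected open set with Lipschitz boundary.
\end{assumptions}

\begin{assumptions}[on $\rho$]\label{a:rho}
The points $x_1,x_2,\dots$ are independent with common law $\mu=\rho\dd x$ on $\Omega$. The density is continuous and $0<\rho^-\le\rho\le\rho^+<\infty$ for constants $\rho^\pm$.
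\end{assumptions}

Let $\Omega_n=\{x_1,\dots,x_n\}$ and $\mu_n=\frac1n\sum_{i=1}^n\delta_{x_i}$. We write $\la\cdot,\cdot\ra_\nu$ and $\|\cdot\|_\nu$ for the inner product and norm of $L^2_\nu$. Given a bandwidth $\eps_n>0$, the weights and the graph Laplacian are
\[
w_{ij}=\eps_n^{-d}\,\eta\Big(\frac{|x_i-x_j|}{\eps_n}\Big),\qquad
(Lu)(x_i)=\sum_{j=1}^n w_{ij}\big(u(x_i)-u(x_j)\big).
\]

\subsection{Quadratic Form}

Put
\[
\sigma_\eta=\frac1d\int_{\R^d}\eta(|h|)|h|^2\dd h,\qquad
s_n=\frac{2}{\sigma_\eta n\eps_n^2},\qquad \cL_n=s_nL .
\]
The operator $\cL_n$ is self-adjoint and non-negative on $L^2_{\mu_n}$, with Dirichlet energy
\begin{equation}\label{eq:En}
E_n(u)=\la u,\cL_nu\ra_{\mu_n}
=\frac1{\sigma_\eta n^2\eps_n^2}\sum_{i,j=1}^n w_{ij}|u(x_i)-u(x_j)|^2 .
\end{equation}
For $\alpha>0$ and $\tau\ge0$ the regularizer is
\[
J_n^{(\alpha,\tau)}(u)=\tfrac12\big\la u,(\cL_n+\tau^2I)^\alpha u\big\ra_{\mu_n}.
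\]

\subsection{Limiting Quadratic Form}

Let $\cL u=-\rho^{-1}\nabla\cdot(\rho^2\nabla u)$ with Neumann boundary conditions. Precisely, $\cL$ is the non-negative self-adjoint operator on $L^2_\mu$ associated with the closed form
\[
E(u)=\int_\Omega|\nabla u|^2\rho^2\dd x,\qquad u\in H^1(\Omega).
\]
Define
\[
J_\infty^{(\alpha,\tau)}(u)=\tfrac12\big\|(\cL+\tau^2I)^{\alpha/2}u\big\|_\mu^2,
\]
with value $+\infty$ outside the domain of $(\cL+\tau^2I)^{\alpha/2}$.

The space $TL^2$ of \cite{GS16} consists of the pairs $(\nu,u)$, where $\nu$ is a probability measure on $\Omega$ and $u\in L^2_\nu$. Its metric is
\[
d_{TL^2}\big((\nu,u),(\nu',u')\big)^2
=\inf_\pi\int_{\Omega\times\Omega}\big(|x-z|^2+|u(x)-u'(z)|^2\big)\dd\pi(x,z),
\]
where $\pi$ ranges over the couplings of $\nu$ and $\nu'$. We extend $J_n^{(\alpha,\tau)}$ by $+\infty$ to pairs with $\nu\ne\mu_n$, and $J_\infty^{(\alpha,\tau)}$ by $+\infty$ to pairs with $\nu\ne\mu$. Functionals $G_n$ on a metric space $\Gamma$-converge to $G$ if, for each point $p$, every sequence $p_n\to p$ satisfies $\liminf G_n(p_n)\ge G(p)$, and some sequence $p_n\to p$, called a recovery sequence, satisfies $\limsup G_n(p_n)\le G(p)$.

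\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{a:eta}--\ref{a:rho} are satisfied and that
\begin{equation}\label{eq:eps}
\eps_n\to0,\qquad \frac{n\eps_n^d}{\log n}\to\infty .
\end{equation}
Almost surely, the following hold for all $\alpha>0$ and $\tau\ge0$.
\begin{enumerate}
\item The functionals $J_n^{(\alpha,\tau)}$ $\Gamma$-converge to $J_\infty^{(\alpha,\tau)}$ in $TL^2$.
\item A sequence $u_n\in L^2_{\mu_n}$ for which $\|u_n\|_{\mu_n}$ and $J_n^{(\alpha,0)}(u_n)$ are bounded is precompact in $TL^2$.
\item When $\tau>0$, a sequence $u_n\in L^2_{\mu_n}$ for which $J_n^{(\alpha,\tau)}(u_n)$ is bounded is precompact in $TL^2$.
\end{enumerate}
\end{theorem}

\begin{rem}
This contains the theorem of \cite{DSST}. That theorem is stated for smooth $\rho$ and $C^{1,1}$ boundary, with a note that Lipschitz boundary is enough. Its condition on $\eps_n$ is \eqref{eq:eps} when $d\ge3$, and is the stronger condition $n\eps_n^2/(\log n)^{3/2}\to\infty$ when $d=2$.
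\end{rem}

\section{Function Space Limit of Probit}
\label{sec:P}

Let $\Omega^\pm\subset\Omega$ be disjoint Borel sets of positive measure. The labels are encoded by $y=\one_{\Omega^+}-\one_{\Omega^-}$, so that $y=0$ at unlabelled points. Fix $\gamma>0$, let $\Psi$ be the distribution function of $N(0,\gamma^2)$, and put $\ell=-\log\Psi$. The probit objective functions for Labelling Model 1 of \cite{DSST} are
\[
\Jp^{(n)}(u)=J_n^{(\alpha,\tau)}(u)+\int|y|\,\ell(yu)\dd\mu_n,\qquad
\Jp(u)=J_\infty^{(\alpha,\tau)}(u)+\int|y|\,\ell(yu)\dd\mu .
\]
Section \ref{ssec:probit} contains the proof of the next result.

\begin{theorem}\label{thm:probit}
Under the hypotheses of Theorem \ref{thm:main}, let $\alpha>0$ and $\tau\ge0$. Then $\Jp$ has exactly one minimizer $v\in L^2_\mu$. Almost surely, every sequence with $\Jp^{(n)}(v_n)-\inf\Jp^{(n)}\to0$ satisfies $v_n\to v$ in $TL^2$ and $\Jp^{(n)}(v_n)\to\Jp(v)$.
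\end{theorem}

\section{Conclusions}
\label{sec:C}

The proof separates three ingredients. Randomness enters Theorem \ref{thm:main} only through Lemma \ref{lem:cells}, so the theorem holds for any point clouds that satisfy the conclusion of that lemma. The kernel enters only through Lemma \ref{lem:E}. The parameters $\alpha$ and $\tau$ enter only in section \ref{ssec:main}, where what matters is that $(\lambda+\tau^2)^\alpha$ is continuous, non-negative and tends to infinity with $\lambda$. Like the proof in \cite{DSST}, ours gives no rate of convergence.

\section{Appendix}
\label{sec:A}

The hypotheses of Theorem \ref{thm:main} are in force throughout, and $c,C$ denote positive constants independent of $n$. Besides measure theory, the spectral theorem and the Weierstrass approximation theorem, we use the following standard facts.
\begin{itemize}
\item \emph{Chernoff's bound.} If $X$ is binomial with mean $m$ and $0<t\le1$, then $\mathbb P(|X-m|>tm)\le2e^{-t^2m/3}$.
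\item \emph{Properties of bounded Lipschitz domains.} We have $|\Omega\cap B(x,r)|\ge cr^d$ for $x\in\Omega$ and $0<r\le1$. Restrictions of functions in $C_c^\infty(\R^d)$ are dense in $H^1(\Omega)$. The embedding $H^1(\Omega)\subset L^2(\Omega)$ is compact (Rellich).
\end{itemize}

\subsection{From Discrete to Continuum}
\label{ssec:passage}

Put $t_n=\big(\log n/(n\eps_n^d)\big)^{1/(d+3)}$. By \eqref{eq:eps}, $t_n\to0$.

\begin{lemma}\label{lem:cells}
Almost surely, for all large $n$ there are a probability density $\rho_n$ on $\Omega$ and a Borel map $T_n:\Omega\to\Omega_n$ that pushes $\rho_n\dd x$ forward to $\mu_n$, such that
\[
|\rho_n(x)/\rho(x)-1|\le t_n,\qquad |T_n(x)-x|\le2t_n\eps_n\qquad\text{for all }x\in\Omega .
\]
\end{lemma}

\begin{proof}
Let $\delta=t_n\eps_n$. Fix a maximal $\delta$-separated subset of $\Omega$ and partition $\Omega$ into its Voronoi cells, breaking ties in a fixed order. Each cell $Q$ has diameter at most $2\delta$ and contains the points of $\Omega$ at distance less than $\delta/2$ from its centre. Hence $n\mu(Q)\ge cn\delta^d=ct_n^{-3}\log n$. In particular there are at most $n$ cells when $n$ is large. By Chernoff's bound, the probability that some cell has $|\mu_n(Q)/\mu(Q)-1|>t_n$ is at most $2n^{1-c/(3t_n)}$. This is summable, so almost surely no such cell exists for large $n$.

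On each cell $Q$ set $\rho_n=\rho\,\mu_n(Q)/\mu(Q)$. Cut $Q$ into $n\mu_n(Q)$ Borel pieces of equal $\mu$-measure, one for each data point in $Q$, and let $T_n$ send each piece to its point. Every piece has mass $1/n$ under $\rho_n\dd x$.
\end{proof}

We fix a realization for which Lemma \ref{lem:cells} holds and discard finitely many $n$. The rest of the proof of Theorem \ref{thm:main} is deterministic, and each statement in it applies equally along subsequences. For $u_n\in L^2_{\mu_n}$ write $\tilde u_n=u_n\circ T_n$. The notation $u_n\to u$ means that $(\mu_n,u_n)\to(\mu,u)$ in $TL^2$.

\begin{lemma}\label{lem:TL}
We have $u_n\to u$ if and only if $\tilde u_n\to u$ in $L^2(\Omega)$.
\end{lemma}

\begin{proof}
Let $\pi_n$ be any couplings of $\mu$ and $\mu_n$ with $\int|x-z|^2\dd\pi_n\to0$. Since $\rho_n\ge(1-t_n)\rho$, one such choice is
\begin{equation}\label{eq:pi}
\pi_n=(1-t_n)(\mathrm{Id},T_n)_\#\mu+\mu\otimes\big(\mu_n-(1-t_n)(T_n)_\#\mu\big),
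\end{equation}
whose second term is non-negative and has mass $t_n$. Put
\[
a_n=\|u(x)-u_n(z)\|_{\pi_n},\qquad b_n=\|u-\tilde u_n\|_{\rho_n\dd x}.
\]
Let $\varphi\in C_c^\infty(\R^d)$. By the triangle inequality, $a_n$ and $b_n$ differ from $\|\varphi-u_n\|_{\mu_n}$ by at most $\|u(x)-\varphi(z)\|_{\pi_n}$ and $\|u-\varphi\circ T_n\|_{\rho_n\dd x}$ respectively. As $\varphi$ is Lipschitz, both bounds tend to $\|u-\varphi\|_\mu$, which can be made arbitrarily small. So $a_n-b_n\to0$. Apply this with the couplings \eqref{eq:pi} if $b_n\to0$, and with nearly optimal couplings for $d_{TL^2}$ if $u_n\to u$.
\end{proof}

Since $\la u_n,v_n\ra_{\mu_n}=\int_\Omega\tilde u_n\tilde v_n\rho_n\dd x$, inner products and norms of convergent sequences converge. The restrictions to $\Omega_n$ of any $\varphi\in C_c^\infty(\R^d)$ converge to $\varphi$. Moreover, every $f\in L^2_\mu$ is the limit of some $f_n\in L^2_{\mu_n}$: let $f_n(x_i)$ be the $\mu$-average of $f$ over $T_n^{-1}(x_i)$. Indeed, the maps $f\mapsto\tilde f_n$ are contractions of $L^2_\mu$ that converge to the identity on smooth functions, hence on all of $L^2_\mu$.

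\subsection{The Dirichlet Energy}

\begin{lemma}\label{lem:E}
\leavevmode
\begin{enumerate}
\item[(i)] If $\varphi\in C_c^\infty(\R^d)$, then $E_n(\varphi)\to E(\varphi)$.
\item[(ii)] If $\|u_n\|_{\mu_n}$ and $E_n(u_n)$ are bounded, then there is a subsequence along which $u_n\to u$ for some $u\in H^1(\Omega)$, and $E(u)\le\liminf E_n(u_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\eps=\eps_n$. When $x$ and $x+\eps h$ both lie in $\Omega$, put
\[
h_n=\frac{T_n(x+\eps h)-T_n(x)}{\eps},\qquad\text{so that}\quad|h_n-h|\le4t_n,
\]
and, for $w\in L^2_{\mu_n}$,
\[
\kappa_n(x,h)=\eta(|h_n|)\rho_n(x)\rho_n(x+\eps h),\qquad
D_nw(x,h)=\frac{w(T_n(x+\eps h))-w(T_n(x))}{\eps}.
\]
Set $\kappa_n=D_nw=0$ when $x+\eps h\notin\Omega$. The sum \eqref{eq:En} is an integral against $\mu_n\otimes\mu_n$. Pulling it back by $T_n$, and writing the second variable as $x+\eps h$, gives the identity
\begin{equation}\label{eq:exact}
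E_n(w)=\frac1{\sigma_\eta}\int_{\R^d}\int_\Omega\kappa_n\,|D_nw|^2\dd x\dd h .
\end{equation}
By radial symmetry, its continuum counterpart is
\begin{equation}\label{eq:exact2}
E(u)=\frac1{\sigma_\eta}\int_{\R^d}\int_\Omega\kappa\,|h\cdot\nabla u|^2\dd x\dd h,
\qquad\kappa(x,h)=\eta(|h|)\rho(x)^2 .
\end{equation}
The monotone function $\eta$ has at most countably many discontinuities. Therefore
\begin{equation}\label{eq:kappa}
\text{for a.e. }h,\qquad\kappa_n(\cdot,h)\to\kappa(\cdot,h)\quad\text{uniformly on compact subsets of }\Omega .
\end{equation}

\emph{Smooth functions.} We have $D_n\varphi\to h\cdot\nabla\varphi$ pointwise. Once $4t_n\le1$,
\[
\kappa_n|D_n\varphi|^2\le C\,\eta\big((|h|-1)_+\big)(|h|+1)^2,
\]
which is integrable by Assumptions \ref{a:eta}. Dominated convergence in \eqref{eq:exact} proves (i).

\emph{Compactness.} Choose $r\in(0,1)$ with $\eta(2r)>0$. Once $4t_n\le r$, we have $\kappa_n\ge c$ wherever $|h|<r$ and $x+\eps h\in\Omega$. Take $\theta\in C_c^\infty(B(0,r))$ with $\theta\ge0$ and $\theta=1$ on $B(0,r/2)$. For $x\in\Omega$ put
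\[
k(x,z)=\frac{\theta((z-x)/\eps)}{\int_\Omega\theta((z'-x)/\eps)\dd z'},\qquad
v_n(x)=\int_\Omega k(x,z)\tilde u_n(z)\dd z .
\]
The denominator is at least $c\eps^d$ on all of $\Omega$, and its gradient is at most $C\eps^{d-1}$. Hence $k+\eps|\nabla_xk|\le C\eps^{-d}\one_{\{|z-x|<r\eps\}}$. Since $\int_\Omega k\dd z=1$, and so $\int_\Omega\nabla_xk\dd z=0$,
\[
v_n(x)-\tilde u_n(x)=\int_\Omega k\,\big(\tilde u_n(z)-\tilde u_n(x)\big)\dd z,\qquad
\nabla v_n(x)=\int_\Omega\nabla_xk\,\big(\tilde u_n(z)-\tilde u_n(x)\big)\dd z .
\]
The Cauchy--Schwarz inequality and \eqref{eq:exact} now give
\[
\eps^{-2}\|v_n-\tilde u_n\|_{L^2(\Omega)}^2+\|\nabla v_n\|_{L^2(\Omega)}^2
\le C\int_{|h|<r}\int_\Omega|D_nu_n|^2\dd x\dd h\le CE_n(u_n).
\]
Thus $v_n$ is bounded in $H^1(\Omega)$ and $v_n-\tilde u_n\to0$ in $L^2(\Omega)$. By Rellich's theorem and Lemma \ref{lem:TL}, $u_n\to u\in H^1(\Omega)$ along a subsequence. We pass to that subsequence.

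\emph{Lower bound.} Fix $h$ as in \eqref{eq:kappa} with $\eta(|h|)>0$, and let $\psi\in C_c^\infty(\Omega)$. For large $n$, a translation gives
\[
\int_\Omega\psi\,D_nu_n\dd x=\int_\Omega\tilde u_n(x)\frac{\psi(x-\eps h)-\psi(x)}{\eps}\dd x
\;\longrightarrow\;-\int_\Omega u\,h\cdot\nabla\psi\dd x=\int_\Omega\psi\,h\cdot\nabla u\dd x .
\]
On the support of $\psi$ we eventually have $\kappa_n>0$, and so $\kappa_n|D_nu_n|^2\ge2\psi D_nu_n-\psi^2/\kappa_n$. By \eqref{eq:kappa},
\[
\liminf_{n\to\infty}\int_\Omega\kappa_n|D_nu_n|^2\dd x\ge\int_\Omega\Big(2\psi\,h\cdot\nabla u-\frac{\psi^2}{\kappa}\Big)\dd x .
\]
Letting $\psi\to\kappa\,h\cdot\nabla u$ in $L^2(\Omega)$ turns the right side into $\int_\Omega\kappa|h\cdot\nabla u|^2\dd x$. The resulting inequality is trivially true when $\eta(|h|)=0$. Fatou's lemma in $h$, with \eqref{eq:exact} and \eqref{eq:exact2}, completes the proof of (ii).
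\end{proof}

\subsection{Functions of the Graph Laplacian}

\begin{lemma}\label{lem:g}
Let $g:[0,\infty)\to\R$ be continuous with a finite limit at infinity. If $f_n\to f$, then $g(\cL_n)f_n\to g(\cL)f$.
\end{lemma}

\begin{proof}
First take $g(\lambda)=(1+\lambda)^{-1}$. Then $u_n=g(\cL_n)f_n$ and $g(\cL)f$ are the unique minimizers, over $L^2_{\mu_n}$ and $H^1(\Omega)$ respectively, of
\[
G_n(w)=E_n(w)+\|w-f_n\|_{\mu_n}^2,\qquad G(w)=E(w)+\|w-f\|_\mu^2 .
\]
Since $G_n(u_n)\le G_n(0)\le C$, Lemma \ref{lem:E} applies. Every subsequence has a further subsequence along which $u_n\to u\in H^1(\Omega)$ and
\[
G(u)\le\liminf G_n(u_n)\le\lim G_n(\varphi)=G(\varphi)\qquad\text{for all }\varphi\in C_c^\infty(\R^d).
\]
By density $u$ minimizes $G$. So $u=g(\cL)f$, and the whole sequence converges.

By iteration and linearity, the lemma holds for every polynomial in $(1+\lambda)^{-1}$. A general $g$ is a continuous function of $(1+\lambda)^{-1}\in[0,1]$, so for any $\delta>0$ it is uniformly within $\delta$ of such a polynomial. Replacing $g$ by the polynomial changes $g(\cL_n)$ and $g(\cL)$ by at most $\delta$ in operator norm. Hence
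\[
\limsup_{n\to\infty}\big\|(g(\cL_n)f_n)\circ T_n-g(\cL)f\big\|_\mu\le2\delta\|f\|_\mu ,
\]
and $\delta$ is arbitrary.
\end{proof}

\subsection{The Limiting Quadratic Form}
\label{ssec:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $F(\lambda)=(\lambda+\tau^2)^\alpha$ and drop the superscripts on $J_n$ and $J_\infty$. By \eqref{eq:pi}, every $TL^2$ limit of pairs $(\mu_n,u_n)$ has first component $\mu$. It is therefore enough to prove the liminf inequality for sequences $u_n\to u$, and to find recovery sequences when $J_\infty(u)<\infty$.

\emph{The liminf inequality.} Let $u_n\to u$ and $F_M=\min\{F,M\}$. By Lemma \ref{lem:g},
\[
2J_n(u_n)\ge\la u_n,F_M(\cL_n)u_n\ra_{\mu_n}\longrightarrow\la u,F_M(\cL)u\ra_\mu .
\]
As $M\to\infty$, the right side increases to $2J_\infty(u)\in[0,\infty]$.

\emph{The limsup inequality.} If $J_\infty(u)<\infty$, then $f=(I+F(\cL))^{1/2}u$ lies in $L^2_\mu$. Choose $f_n\to f$ and set
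\[
u_n=(I+F(\cL_n))^{-1/2}f_n .
\]
Lemma \ref{lem:g} gives $u_n\to u$, and therefore
\[
2J_n(u_n)=\|f_n\|_{\mu_n}^2-\|u_n\|_{\mu_n}^2\longrightarrow\|f\|_\mu^2-\|u\|_\mu^2=2J_\infty(u).
\]

\emph{Compactness.} Since $\tau^{2\alpha}\|u_n\|_{\mu_n}^2\le2J_n(u_n)$, both $\|u_n\|_{\mu_n}$ and $J_n(u_n)$ are bounded in statements 2 and 3. For $M>0$ put $w_n=\one_{[0,M]}(\cL_n)u_n$. Then
\[
\|w_n\|_{\mu_n}^2+E_n(w_n)\le(1+M)\|u_n\|_{\mu_n}^2,\qquad
\|u_n-w_n\|_{\mu_n}^2\le2M^{-\alpha}J_n(u_n).
\]
By the first bound and Lemma \ref{lem:E}(ii), the set $\{\tilde w_n\}$ is precompact in $L^2(\Omega)$. By the second, every $\tilde u_n$ lies within $CM^{-\alpha/2}$ of this set, with $C$ independent of $M$. So $\{\tilde u_n\}$ is totally bounded, hence precompact, in $L^2(\Omega)$. Lemma \ref{lem:TL} gives precompactness in $TL^2$.
\end{proof}

\subsection{Variational Convergence of Probit}
\label{ssec:probit}

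\begin{proof}[Proof of Theorem \ref{thm:probit}]
Write $s_-=\max\{-s,0\}$. From $\int_{s-1}^s\Psi'\le\Psi(s)\le\exp(-s_-^2/2\gamma^2)$ we obtain
\begin{equation}\label{eq:ell}
\frac{s_-^2}{2\gamma^2}\le\ell(s)\le C(1+s^2).
\end{equation}
Also $\ell$ is strictly convex, because $\ell''(s)=\gamma^{-2}\Psi(s)^{-2}\Psi'(s)\int_{-\infty}^s\Psi>0$.

\emph{The misfit.} Fix a countable subset of $C_c^\infty(\R^d)$ that is dense in $L^2_\mu$. By the strong law of large numbers, almost surely $\|y-\varphi\|_{\mu_n}\to\|y-\varphi\|_\mu$ for every $\varphi$ in this set. Then $\limsup\|y\circ T_n-y\|_\mu\le2\|y-\varphi\|_\mu$, and so $\tilde y_n:=y\circ T_n\to y$ in $L^2(\Omega)$. Consequently, if $q$ is continuous with $|q(s)|\le C(1+s^2)$, and $u_n\to u$, then
\begin{equation}\label{eq:misfit}
\int|y|\,q(yu_n)\dd\mu_n=\int_\Omega|\tilde y_n|\,q(\tilde y_n\tilde u_n)\rho_n\dd x\longrightarrow\int|y|\,q(yu)\dd\mu .
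\end{equation}
Indeed, the integrands converge in measure and are dominated by the uniformly integrable functions $C(1+\tilde u_n^2)$.

\emph{Boundedness.} Comparison with the zero function gives $\Jp^{(n)}(v_n)\le\log2+o(1)$. Suppose that $\|v_n\|_{\mu_n}\to\infty$ along a subsequence, and put $w_n=v_n/\|v_n\|_{\mu_n}$. By homogeneity and \eqref{eq:ell}, both $J_n(w_n)$ and $\int|y|(yw_n)_-^2\dd\mu_n$ tend to zero. Theorem \ref{thm:main} and \eqref{eq:misfit} yield a limit point $w$ with $\|w\|_\mu=1$, $J_\infty(w)=0$ and $yw\ge0$ a.e. As $\Omega$ is connected, $J_\infty(w)=0$ forces $w$ to be constant. As $y$ takes both signs on sets of positive measure, the constant is zero, a contradiction. So $\|v_n\|_{\mu_n}$ is bounded, and $\{v_n\}$ is precompact by Theorem \ref{thm:main}.

\emph{The limit.} Suppose that $v_n\to v$ along a subsequence. Given $u$ with $J_\infty(u)<\infty$, let $u_n$ be its recovery sequence from section \ref{ssec:main}. Theorem \ref{thm:main} and \eqref{eq:misfit} with $q=\ell$ give, along the subsequence,
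\[
\Jp(v)\le\liminf\Jp^{(n)}(v_n)\le\limsup\Jp^{(n)}(v_n)\le\lim\Jp^{(n)}(u_n)=\Jp(u).
\]
Thus $v$ minimizes $\Jp$, and the choice $u=v$ shows that the values converge.

If $v'$ is another minimizer, then the midpoint convexity inequality between $v$ and $v'$ is an equality for each of the two terms of $\Jp$. For the first term this means $J_\infty(v-v')=0$, so $v-v'$ is constant. For the second it means $v=v'$ a.e.\ on $\Omega^+\cup\Omega^-$. Hence $v=v'$, and the whole sequence converges.
\end{proof}

\end{document}
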